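\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\bsx}{\boldsymbol{x}}
\newcommand{\bsy}{\boldsymbol{y}}
\newcommand{\bsz}{\boldsymbol{z}}
\newcommand{\bsU}{\boldsymbol{U}}
\newcommand{\bsX}{\boldsymbol{X}}
\newcommand{\bsY}{\boldsymbol{Y}}

\title{$L_p$-norm spherical copulas by scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bernard, M\"uller and Oesting showed that, for $n \ge 2$ and $1 \le p < \infty$, an
$n$-dimensional $L_p$-norm spherical copula exists if and only if $p \ge n-1$, and that
it is unique. The $p$-th power of its radius is Beta distributed if $p>n-1$ and equal to
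$1$ if $p=n-1$. We give a short and self-contained proof of this theorem, based on the
behaviour of Lebesgue measure under dilations. No formula for the marginals of the
angular part, no product rule for Beta distributions and no characteristic functions are
needed. For $p>n-1$ the copula density is obtained along the way.
\end{abstract}

\section{Introduction}

A spherical random vector is the product of a random radius and an independent, uniformly
distributed direction. \citet{GS} carried this notion over from the Euclidean norm to the
norms $\|\bsx\|_p = (\sum_{i=1}^n |x_i|^p)^{1/p}$, $1 \le p<\infty$. One may ask whether
the radius can be chosen so that all marginals are uniform, i.e.\ whether there is an
$L_p$-norm spherical copula in dimension $n \ge 2$. For $p=2$ this is possible for $n=2$
and $n=3$ only \citep[see][]{PW}. The general answer is due to
\citet[Theorems 5, 6 and 10]{BMO}: such a copula exists if and only if $p \ge n-1$, it is
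unique, and the distribution of its radius is explicit.

Their proof, the only complete one that we know of, starts on the sphere. It quotes from
\citet{SG} that the $p$-th powers of the components of the direction are Beta
distributed. That result rests on the Jacobian of $L_p$ polar coordinates and a backward
induction over the dimension \citep[see the outline in][]{VP}. Existence is then deduced
from a second quoted result, on products of independent Beta variables \citep{McK}.
Uniqueness is obtained by dividing characteristic functions, and the copula density by
another use of the Jacobian. Existence can also be extracted from
\citet[Theorem 3 and Corollary 3]{BGMN}, by way of a representation through independent
Gamma variables and the computation of the density that it generates.

In this paper we start inside the ball instead. The function $(1-\|\bsx\|_p^p)^{-a}$
looks the same, up to scale, on all slices $x_1=t$ of the unit ball. Hence the mass of a
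slice is proportional to $(1-t^p)^{(n-1)/p-a}$, and no integral has to be evaluated to
see this. For $p>n-1$ the choice $a=(n-1)/p$ gives the copula, and for $p=n-1$ we let
$a \uparrow 1$. Uniqueness and the necessity of $p \ge n-1$ need no formula for the
direction either. Thus the results quoted above are not proved again but become
unnecessary. Apart from basic facts on integration, we only use that a distribution on
$[0,1]$ is determined by its moments, and we indicate how even this can be avoided.

The individual devices have precedents. For $n=2$ the rescaling of slices is the
substitution of \citet[Section 3]{PW}, which \citet[Theorem 7]{BMO} extend to $p>1$
before turning to the other method for general $n$. The necessary condition comes from a
$p$-th moment, as in both of these papers. Our densities are the $L_p$ versions of the
Pearson type II densities \citep[see][]{FKN}. They appear in \citet{BGMN}, whose
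representation also yields their marginals, and for $p=2$ their limit as $a \uparrow 1$
is familiar from the study of random polytopes \citep[e.g.][]{KTT}. Our contribution is
the observation that the bivariate substitution settles existence in every dimension,
including the singular case $p=n-1$, and that the whole theorem can be proved without
first computing the distribution of the direction.

Section~\ref{sec:def} contains the definitions and treats uniqueness and the necessary
condition. In Section~\ref{sec:multi} we construct the copulas, which completes the
proof, and derive their densities and their extendibility. The case $p=\infty$ is dealt
with in Section~\ref{sec:infty}.

\section{$L_p$-norm spherical distributions and copulas}\label{sec:def}

Throughout the paper $n \ge 2$, and in this section $1 \le p \le \infty$. We work on
$\R_+^n=[0,\infty)^n$ and put $B=\{\bsx \in \R_+^n : \|\bsx\|_p<1\}$. We write $U(0,1)$
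for the uniform distribution on $(0,1)$, and $Beta(\alpha,\beta)$ for the distribution on
$(0,1)$ with density
$\frac{\Gamma(\alpha+\beta)}{\Gamma(\alpha)\Gamma(\beta)}z^{\alpha-1}(1-z)^{\beta-1}$.

\subsection{Radial and angular part}

Let $\bsY$ be uniformly distributed on $B$. The distribution of
$$
\bsU=(U_1,\ldots,U_n):=\bsY/\|\bsY\|_p
$$
is called the $L_p$-uniform distribution on the positive part of the unit sphere.

\begin{definition}\label{def:copula}
An $L_p$-norm spherical distribution on $\R_+^n$ is the distribution of a vector
$\bsX=R\cdot\bsU$, where the radius $R \ge 0$ is independent of $\bsU$. It is called a
positive $L_p$-norm spherical copula if $X_i \sim U(0,1)$ for $i=1,\ldots,n$.
\end{definition}

Attaching independent fair signs to the components and mapping $[-1,1]^n$ affinely onto
$[0,1]^n$ turns these copulas bijectively into the circular $L_p$-norm spherical copulas
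of \citet{BMO}. It is therefore enough to consider the positive version.

We recall the usual argument for polar coordinates. A dilation by $r>0$ multiplies
volumes by $r^n$, so for every Borel set $A$
$$
\vol\{\bsx \in \R_+^n : 0<\|\bsx\|_p<r,\ \bsx/\|\bsx\|_p \in A\}
= r^n \vol(B)\, P(\bsU \in A).
$$
In the coordinates $(\|\bsx\|_p,\bsx/\|\bsx\|_p)$, Lebesgue measure is thus the product
of $n \vol(B)\, r^{n-1}\dd r$ and the distribution of $\bsU$. Multiplication by a
function $g(r) \ge 0$ changes the first factor only. Consequently, if
$0<\int_0^\infty r^{n-1}g(r)\dd r<\infty$, then $g(\|\bsx\|_p)$ is proportional to the
density of an $L_p$-norm spherical distribution on $\R_+^n$, and its radius has a density
\begin{equation}\label{eq:polar}
f_R(r) \propto r^{n-1} g(r), \qquad r>0.
\end{equation}
In particular, the angular part has the same distribution for all $g$, so that
Definition~\ref{def:copula} agrees with the one in \citet{BMO}.

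\subsection{Uniqueness and a necessary condition}

\begin{theorem}\label{th:unique}
For given $n \ge 2$ and $p \in [1,\infty]$ there is at most one positive $L_p$-norm
spherical copula, and there is none if $p<n-1$.
\end{theorem}

\begin{proof}
Let $\bsX=R\cdot\bsU$ have $U(0,1)$ marginals. For $0<s<1$ the set
$\{\bsx \in B : x_1>s\|\bsx\|_p\}$ has positive volume, i.e.\ $P(U_1>s)>0$. Since
$$
P(R>1/s)\,P(U_1>s) \le P(X_1>1)=0
$$
for all these $s$, we have $R \le 1$ a.s. By independence,
$E(R^k)=1/\big((k+1)E(U_1^k)\big)$ for $k=1,2,\ldots$, and these moments determine the
distribution of $R$ because polynomials are dense in $C[0,1]$. This proves uniqueness.
If $p<\infty$, then $R^p=X_1^p+\dots+X_n^p$, and hence $n/(p+1)=E(R^p)\le 1$.
\end{proof}

Uniqueness can also be seen without moments. Suppose that the radii $R$ and $R'$ both
give uniform marginals, so that they are a.s.\ positive. With $R$, $R'$, $U_1$ and
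$V \sim U(0,1)$ independent, we have $RV =_d RR'U_1 =_d R'V$. The right-continuous
density of $RV$ on $(0,\infty)$ is $t \mapsto \int_{(t,\infty)} r^{-1}P(R \in \mathrm{d}r)$.
As in Khinchine's representation of unimodal distributions, it determines the
distribution of $R$, and so $R=_dR'$.

\section{Construction of multivariate $L_p$-norm spherical copulas}\label{sec:multi}

In this section $1 \le p<\infty$, and we abbreviate
$$
b:=\frac{n-1}{p}.
$$
The symbol $z_+^{-a}$ stands for $z^{-a}$ if $z>0$ and for $0$ otherwise.

\begin{lemma}\label{lem:slice}
For $0<a<1$ the function $(1-\|\bsx\|_p^p)_+^{-a}$ on $\R_+^n$ is proportional to the
density of an $L_p$-norm spherical vector $\bsX^{(a)}=R_a\cdot\bsU$. The radius and the
components of this vector take values in $(0,1)$, where they have densities
$$
f_{R_a}(r) \propto r^{n-1}(1-r^p)^{-a}
\qquad\text{and}\qquad
f_{X_i^{(a)}}(t) \propto (1-t^p)^{b-a}.
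$$
\end{lemma}

\begin{proof}
The function $r^{n-1}(1-r^p)^{-a} \le (1-r)^{-a}$ is integrable on $(0,1)$, so
\eqref{eq:polar} gives the first assertion and the density of $R_a$. For $w>0$ the
dilation $\bsy=w^{1/p}\bsz$ of $\R_+^{n-1}$ multiplies volumes by $w^b$. Therefore
\begin{equation}\label{eq:slice}
\int_{\R_+^{n-1}} (w-\|\bsy\|_p^p)_+^{-a} \dd\bsy
= w^{b-a}\int_{\R_+^{n-1}} (1-\|\bsz\|_p^p)_+^{-a} \dd\bsz .
\end{equation}
For $w=1-t^p$ the left-hand side is the integral of $(1-\|\bsx\|_p^p)_+^{-a}$ over the
slice $x_i=t$, which is proportional to the density of $X_i^{(a)}$ at $t$.
\end{proof}

We can now prove the theorem of \citet{BMO}.

\begin{theorem}\label{th:main}
Let $n \ge 2$ and $1 \le p<\infty$. A positive $L_p$-norm spherical copula in dimension
$n$ exists if and only if $p \ge n-1$, and then it is unique. For $p>n-1$ its radius
satisfies $R^p \sim Beta(\frac np,1-\frac{n-1}{p})$, that is,
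\begin{equation}\label{eq:radius}
f_R(r)=\frac{\Gamma(1/p)}{\Gamma(n/p)\,\Gamma(1-\frac{n-1}{p})}\;
r^{n-1}(1-r^p)^{-\frac{n-1}{p}}, \qquad 0<r<1.
\end{equation}
For $p=n-1$ its radius is $R=1$ a.s., so that the copula is the distribution of $\bsU$.
\end{theorem}

\begin{proof}
By Theorem~\ref{th:unique} it suffices to exhibit a copula with the stated radius.

If $p>n-1$, then $b<1$ and we may take $a=b$ in Lemma~\ref{lem:slice}. The marginal
densities are constant on $(0,1)$, so we have a copula. Its radius has a density
proportional to $r^{n-1}(1-r^p)^{-b}$, and hence $R^p$ has one proportional to
$z^{n/p-1}(1-z)^{-b}$. Thus $R^p \sim Beta(n/p,1-b)$. The constant in \eqref{eq:radius}
is $p$ times the constant of this Beta density, as
$p\,\Gamma(n/p+1-b)=p\,\Gamma(1+1/p)=\Gamma(1/p)$.

If $p=n-1$, then $b=1$ and we let $a \uparrow 1$. The functions $(1-t^p)^{1-a}$ tend to
$1$ boundedly on $(0,1)$. Hence each $X_i^{(a)}$ converges in distribution to $U(0,1)$,
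and
$$
E(R_a^p)=\sum_{i=1}^n E\big((X_i^{(a)})^p\big) \to \frac{n}{p+1}=1 .
$$
It follows that $E|U_i-X_i^{(a)}| \le E(1-R_a) \le E(1-R_a^p) \to 0$. Therefore
$U_i \sim U(0,1)$, i.e.\ $R=1$ gives a copula.
\end{proof}

For $p=n-1$ the copula is concentrated on the sphere and has no density. For $p>n-1$ we
have constructed it from its density, so only the normalizing constant is missing to
recover Corollary 11 of \citet{BMO}. We find it by integrating against an exponential, as
in the classical computation of the volume of the $L_p$ ball \citep[see][p.~11]{Pis}.

\begin{corollary}\label{cor:density}
For $n \ge 2$ and $n-1<p<\infty$ the positive $L_p$-norm spherical copula has the density
$$
c^+(\bsx)=\frac{(1-\|\bsx\|_p^p)^{-(n-1)/p}}
{\Gamma(1+\frac1p)^{n-1}\,\Gamma(1-\frac{n-1}{p})}, \qquad \bsx \in B.
$$
\end{corollary}

\begin{proof}
For $a=b$ the integral in \eqref{eq:slice} has the same value $K$ for all $w>0$. So each
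slice $x_1=t$, $0<t<1$, carries the mass $K$, and the total mass of
$(1-\|\bsx\|_p^p)_+^{-b}$ is $K$ as well. Multiply \eqref{eq:slice} by $e^{-w}$ and
integrate over $w>0$. By Tonelli's theorem and the shift $v=w-\|\bsy\|_p^p$,
\[
K=\int_{\R_+^{n-1}} e^{-\|\bsy\|_p^p}\dd\bsy \int_0^\infty v^{-b}e^{-v}\dd v
=\Gamma(1+1/p)^{n-1}\,\Gamma(1-b). \qedhere
\]
\end{proof}

The same dilation gives the extendibility result in Theorem 12 of \citet{BMO}.

\begin{corollary}
Let $2 \le d<n$ and $d-1 \le p<\infty$. The $d$-dimensional positive $L_p$-norm spherical
copula is the distribution of the first $d$ components under an $n$-dimensional one if
and only if $n \le p+1$.
\end{corollary}

\begin{proof}
The condition is necessary by Theorem~\ref{th:unique}. Assume that it holds. Applying the
dilation of \eqref{eq:slice} in $\R_+^{n-d}$, we see that
$(X_1^{(a)},\ldots,X_d^{(a)})$ has a density proportional to
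$(1-\|\bsx\|_p^p)^{(n-d)/p-a}$ on $\{\bsx \in \R_+^d : \|\bsx\|_p<1\}$. If $b<1$, we take
$a=b$ and get the exponent $-(d-1)/p$ of Corollary~\ref{cor:density} in dimension $d$. If
$b=1$, we let $a \uparrow 1$. Then $\bsX^{(a)}$ converges in distribution to $\bsU$ by
the proof of Theorem~\ref{th:main}, while the above functions increase to
$(1-\|\bsx\|_p^p)^{-(d-1)/p}$, which is integrable since $d-1<p$. The claim follows by
monotone convergence.
\end{proof}

\section{The $L_\infty$-norm spherical copula}\label{sec:infty}

For $p=\infty$ the set $B$ is the cube $[0,1)^n$, and the uniform distribution on $B$ is
the independence copula. By \eqref{eq:polar} it is $L_\infty$-norm spherical with
$f_R(r)=nr^{n-1}$ on $(0,1)$, as observed in \citet[Section 5]{BMO}. Since
Theorem~\ref{th:unique} includes $p=\infty$, it is the only positive $L_\infty$-norm
spherical copula in any dimension $n \ge 2$.

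\end{document}
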